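# The Worst-Case Distortion of Brownian Bridge Diffusion with an Exact Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact posterior sampler incurs twice the minimum mean-squared error (MMSE). Levi and Elad recently showed that, under a Mixture-of-Gaussians (MoG) prior, a frozen-label surrogate of the Brownian Bridge Diffusion Model (BBDM) is mean-exact and covariance-deficient. Hence no schedule takes the surrogate beyond this factor of two. We ask how far the actual chain can go when its denoiser is exact, and determine the answer up to logarithms. For every posterior on $\mathbb R^d$ with finite variance, every schedule and every number of steps, the distortion is at most $O(d\log d)$ times the MMSE. Conversely, there are a shared-covariance MoG and a schedule for which both the squared bias and the variance of the output exceed the MMSE by a factor $d/\mathrm{polylog}(d)$. No schedule with two or more steps has a dimension-free guarantee. For the default schedule with $S\ge4$ steps, three Gaussians suffice to approach $1+2(S-1)^2$ times the MMSE.

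## 1 Introduction

The distortion of a restoration method is usually judged against two references. The posterior mean attains the MMSE, and a posterior sample attains twice the MMSE, a loss of 3 dB (Blau & Michaeli, 2018). Methods that trade distortion for perceptual quality are expected to lie between the two.

Levi & Elad (2026) give a reason to expect this of BBDM (Li et al., 2023). They take a MoG prior and freeze the mixture label along the reverse chain. The resulting surrogate has the correct mean, and its covariance never exceeds that of the posterior. Changing the schedule then only moves the surrogate within the 3 dB interval.

The reason appears to be general. Each reverse step uses a posterior mean where exact sampling would use a posterior draw, and so it removes randomness. This suggests a question about the oracle chain, which uses the exact denoiser and freezes nothing. Does it also stay within 3 dB of the MMSE? If not, can the choice of schedule make it arbitrarily bad?

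Both answers are negative. The state produced by a long step is less variable than a true observation would be. The next denoiser call reads this as evidence against the dominant mixture component, and may switch to a rare component of much larger variance. This can be repeated until the distortion is almost $d$ times the MMSE. It cannot go further, apart from a logarithm, however irregular the schedule or heavy the tails.

Our contributions are as follows. (i) We bound the distortion by $Cd\log(ed)$ times the MMSE, assuming only finite variance (Theorem 3.3). (ii) We show that every schedule with at least two steps has an unbounded worst case as $d$ grows, and give an explicit lower bound for three Gaussians (Theorem 4.1). (iii) We show that the upper bound is attained up to logarithms, by the bias and by the variance simultaneously (Theorem 5.1).

Section 2 sets up the problem, Sections 3–5 state the results, and Section 6 reviews related work. All proofs are in the appendices.

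## 2 Background and Problem Setup

We first rewrite the sampler in coordinates where the schedule is a time grid, and then define the quantity to be bounded. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 BBDM in precision coordinates

Fix a measurement $y$. Let $\mu=p(x_0\mid y)$ have mean $\bar x$ and finite total variance $V(\mu)=\operatorname{tr}\operatorname{Cov}(\mu)$, which is the MMSE given $y$. The bridge marginals are $\mathcal N((1-m_s)x_0+m_sy,\delta_sI)$, and the reverse chain runs from $x_S=y$ by

$$x_{s-1}=a_s\hat x_0+(m_{s-1}-m_sc_s)y+c_sx_s+\sigma_sz_s .$$

In terms of the precisions $\rho_s=(1-m_s)^2/\delta_s$, the coefficients are (Levi & Elad, 2026, Appendix F.2)

$$a_s=(1-m_{s-1})\frac{\rho_{s-1}-\rho_s}{\rho_{s-1}},\qquad c_s=\frac{1-m_{s-1}}{1-m_s}\frac{\rho_s}{\rho_{s-1}},\qquad \sigma_s=(1-m_{s-1})\frac{\sqrt{\rho_{s-1}-\rho_s}}{\rho_{s-1}}.$$

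The endpoints are read as limits, with $\rho_S=0$ and $\rho_0=\infty$. The oracle chain takes $\hat x_0=\mathbb E[x_0\mid x_s,y]$.

Put $n=S-1$, $t_k=\rho_{S-k}$ and $\Delta_k=t_k-t_{k-1}$. After discarding idle steps, a valid schedule gives a grid $0=t_0<t_1<\dots<t_n$, and every such grid comes from a valid schedule. Define

$$L(v,t)=\int e^{x\cdot v-t|x|^2/2}\,\mu(dx),\qquad \mu_{v,t}(dx)=\frac{e^{x\cdot v-t|x|^2/2}}{L(v,t)}\,\mu(dx),$$

and let $M(v,t)$ be the mean of $\mu_{v,t}$. For $t>0$ we have $\nabla_vM=\operatorname{Cov}(\mu_{v,t})$.

Set $Y_0=0$, and $Y_k=\rho_s(x_s-m_sy)/(1-m_s)$ for $s=S-k$. The oracle chain becomes

$$Y_{k+1}=Y_k+\Delta_{k+1}M_k+\sqrt{\Delta_{k+1}}\,Z_{k+1},\qquad \hat x=M_n, \tag{1}$$

where $M_k=M(Y_k,t_k)$, the $Z_k$ are independent standard Gaussians, and $\hat x$ is the output. We write $\mu_k=\mu_{Y_k,t_k}$, $V_k=V(\mu_k)$, $L_k=L(Y_k,t_k)$ and $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$.

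Recursion (1) is the Euler scheme for stochastic localization (Eldan, 2013; Montanari, 2023). The exact process is $Y_t=tX+W_t$, with $X\sim\mu$ and $W$ an independent Brownian motion. For that process, $\mu_{Y_t,t}$ is the conditional law of $X$, and $M(Y_t,t)$ is both a martingale and the drift of $Y$ in its own filtration. Recursion (1) is also the DDPM sampler (Ho et al., 2020) with the smaller of its two standard variances, started at zero signal-to-noise ratio.

### 2.2 The dispersion ratio

Given $y$, the output is independent of the true signal. Therefore

$$\mathbb E|\hat x-x_0|^2=(1+\Lambda)\,V(\mu),\qquad \Lambda:=\frac{\mathbb E|\hat x-\bar x|^2}{V(\mu)} .$$

We call $\Lambda$ the dispersion ratio. It is $0$ for the posterior mean and $1$ for a posterior sample. Propositions 5.4 and 5.5 of Levi & Elad (2026) imply $\Lambda\le1$ for their surrogate.

We use four elementary facts.

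* **Invariance.** The ratio is unchanged by translating $\mu$, or by dilating $\mu$ by $r$ and the grid by $r^{-2}$.
* **Restart.** Given $\mathcal F_k$, the rest of the chain is the oracle chain for $\mu_k$ on the grid $(t_j-t_k)_{j\ge k}$.
* **Jensen's inequality.** If $\bar x=0$, then $L(v,t)\ge e^{-tV(\mu)/2}$.
* **Smoothing.** Let $\mu$ be a finite mixture of possibly degenerate Gaussians, and add $\sigma^2I$ to each covariance. On a fixed grid, the output converges in $L^2$ as $\sigma\to0$. Indeed, the denoiser is continuous in $(\sigma,v)$ and is bounded by a constant times $1+|v|$, uniformly in $\sigma\le1$. Lower bounds may therefore be proved with point masses as components.

Every MoG is a posterior in the linear model $y=Hx_0+\text{noise}$, by taking $H=0$. To obtain an inpainting problem, append one independent Gaussian pixel and observe it with small noise.

## 3 A Schedule-Free Upper Bound

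Convergence theorems control the chain when its steps are short. Here the steps are arbitrary, so the chain need not resemble the exact process. We instead show that it must reduce its own posterior variance before it has travelled far.

An *anchor* for $\mu$ is a pair $(\xi,\kappa)\in\mathbb R^d\times(0,\infty)$ for which

$$D=\frac1\kappa\Big(d+\log\int e^{\kappa|x-\xi|^2/2}\,\mu(dx)\Big)$$

is finite. We call $D$ its size.

**Lemma 3.1.** *Suppose $\mu$ has an anchor $(\xi,\kappa)$ of size $D$, and let $0<\eta\le1$. For every grid there is a deterministic index $0\le k\le n$ such that*

$$\mathbb E|M_k-\xi|^2\le CD\log(ed/\eta),\qquad\text{and either } k=n\ \text{ or }\ \mathbb EV_k\le\eta D.$$

A long step lowers the variance directly. A run of short steps with large variance is impossible, because it would create more entropy than $Y_k$ can hold. A heavy-tailed posterior has no anchor, but the next lemma shows that the chain acquires one.

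**Lemma 3.2.** *Suppose $\bar x=0$, $V(\mu)=1$ and $n\ge1$. There are a stopping time $1\le\tau\le n$ and an event $\mathcal S\in\mathcal F_\tau$ with the following properties. Off $\mathcal S$ we have $\tau=n$. On $\mathcal S$, the measure $\mu_\tau$ has an $\mathcal F_\tau$-measurable anchor $(\xi,\kappa)$ of size $D$. Moreover,*

$$\mathbb E\big[|M_\tau|^2\mathbf 1_{\mathcal S^c}+(|\xi|^2+D)\mathbf 1_{\mathcal S}\big]\le Cd .$$

Together, the two lemmas reduce the expected variance by a factor of four at a squared displacement of $O(d\log d)$. Restarting the chain gives the bound.

**Theorem 3.3.** *For every probability measure $\mu$ on $\mathbb R^d$ with finite variance, and every schedule,*

$$\mathbb E|\hat x-\bar x|^2\le C\,d\log(ed)\,V(\mu).$$

The constant does not depend on the number of steps, their sizes, or the support of $\mu$. The proofs are in Appendix A.

## 4 The Loss of the Covariance Deficit

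We next show that the dependence on dimension cannot be avoided by choosing a good schedule. The examples place almost all their mass on two points. The remaining mass lies on a component that is wide overall but hard to detect in any one direction. The first step gives no support to either point, and the chain follows the wide component from then on.

**Theorem 4.1.** *Fix a schedule with $S\ge2$.*

1. *For all sufficiently large $d$, some MoG with a shared isotropic covariance has*
$$\Lambda\ge c\,\frac{t_1}{t_n}\sqrt{\log d}.$$
2. *Let*
$$\phi=\max_{1\le k\le n}\frac{2\sum_{j\le k}\Delta_j^2-t_k^2}{t_k}.$$
*For every $\Lambda_0<2t_n/\phi$ and all sufficiently large $d$, some MoG with three components has $\Lambda>\Lambda_0$. We always have $t_1\le\phi\le t_n$. If $t_{k+1}\le3t_k$ for all $k\ge1$, then $\phi=t_1$.*

Thus three components break the 3 dB bound for every schedule with $S\ge2$. For a gradual schedule, their effect is at least proportional to the whole range $\rho_1/\rho_{S-1}$ of precisions.

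**Corollary 4.2.** *Take the default schedule $m_s=s/S$, $\delta_s=2m_s(1-m_s)$, with $S\ge4$. The supremum of $\Lambda$ over three-component MoGs, in all dimensions, is at least $2(S-1)^2$.*

These results are consistent with the self-consistency theorem of Levi & Elad (2026, Appendix G). That theorem assumes that the measurement already separates the components, whereas here the chain must choose among them. The proofs are in Appendix B.

## 5 A Matching Lower Bound

To approach Theorem 3.3 we repeat the switch through a sequence of rare components, which we call levels. Each level owns two blocks of sparse coordinates, a *signal* and a *fuse*.

During a run of short steps, the chain commits to a draw of the current signal. This rules out all earlier levels, which lack that signal. One long step then passes the precision at which the fuse should have appeared. The fuse does not appear, and the likelihood of the current level drops. The next level shares the signal but not the fuse, so it takes over even though its own blocks are denser. After $O(\log\log d)$ rounds, the active blocks are almost fully dense.

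**Theorem 5.1.** *For all sufficiently large $d$ there are a MoG $\mu$ on $\mathbb R^d$ with a shared isotropic covariance, and a schedule with $S\le d(\log d)^C$, such that*

$$\min\big\{|\mathbb E\hat x-\bar x|^2,\ \operatorname{tr}\operatorname{Cov}(\hat x)\big\}\ \ge\ \frac{d}{(\log d)^C}\,V(\mu).$$

So mean exactness and covariance deficit both fail, by nearly the largest possible factor. The proof is in Appendix C. Since

$$|\mathbb E\hat x-\bar x|^2\le W_2^2(\operatorname{law}(\hat x),\mu)\le\mathbb E|\hat x-x_0|^2,$$

we obtain the worst case of both criteria used for schedule design.

**Corollary 5.2.** *For large $d$, the suprema of*

$$\frac{\mathbb E|\hat x-x_0|^2}{V(\mu)}\qquad\text{and}\qquad\frac{W_2^2(\operatorname{law}(\hat x),\mu)}{V(\mu)}$$

*over all posteriors on $\mathbb R^d$ and all schedules lie between $d/(\log d)^C$ and $Cd\log d$. The same holds if the posteriors are restricted to shared-covariance MoGs.*

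The one-step sampler returns $\bar x$ and has both ratios equal to one. Further calls to an exact denoiser can therefore worsen distortion and Wasserstein error together, by a factor close to $d$.

## 6 Related work

**Distortion and variance of diffusion samplers.** The factor of two is due to Blau & Michaeli (2018), and Freirich et al. (2021) describe the optimal tradeoff in Wasserstein distance. Bao et al. (2022) identify the variance that a plug-in reverse step omits. Benita et al. (2025) and Hurault et al. (2026) analyze the sampler's output for Gaussian data. The closest work is Levi & Elad (2026), from which we take the question and the precision scale. Burns & Fridovich-Keil (2026) study failures of posterior samplers that approximate the likelihood. Our denoiser contains no approximation.

**Convergence and stability.** Benton et al. (2024) prove convergence under a second-moment assumption, for sufficiently short steps. Li et al. (2025) obtain nearly dimension-free rates for isotropic mixtures on a prescribed schedule. Koike (2026) gives sharp Wasserstein bounds for a wide class of schedules under Lipschitz-type or log-concavity assumptions. We know of no earlier bound on the output relative to $V(\mu)$ that is uniform over both targets and schedules. Such stability is not automatic for Euler schemes, whose moments can diverge for superlinearly growing coefficients (Hutzenthaler et al., 2011).

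**Sources of the techniques.** The descent inequality in Appendix A.1 is a noisy version of the monotonicity of mean shift (Comaniciu & Meer, 2002). Sparse two-point priors and their threshold at $\sqrt{2\log(1/\epsilon)}$ are classical (Donoho & Johnstone, 1994). Structure that is hidden until a particular noise level also appears in query lower bounds with inexact scores (Xun & Price, 2026; arXiv:2612.27482). In our construction the scores are exact, and it is the sampler's own steps that promote the hidden components.

## 7 Conclusion

The covariance deficit of a frozen component does not pass to the oracle BBDM chain. The worst-case distortion of that chain is $d$ times the MMSE, up to logarithmic factors.

We have not closed the logarithmic gap. The lower bounds are asymptotic, with unoptimized constants, and we make no claim that natural images exhibit them. The mixture in Theorem 5.1 has very many components, and the sharp dependence on the number of components remains open.

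## Appendix A. Proof of the upper bound

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector.

### A.1 Proof of Lemma 3.1

Translate and dilate so that the anchor is centered at $0$ and $D=d$. Then $\kappa\ge1$ and $\kappa^{-1}\log\int e^{\kappa|x|^2/2}d\mu\le d$. The left side is nondecreasing in $\kappa$, so

$$\log\int e^{|x|^2/2}d\mu\le d .$$

**An energy.** Let $\nu$ be the probability measure proportional to $e^{|x|^2/2}\mu(dx)$. For $\xi\in\mathbb R^d$ and $\kappa\ge1$, put

$$u(\xi,\kappa)=-\frac1\kappa\log\int e^{-\kappa|x-\xi|^2/2}d\nu,\qquad \nu^{\xi,\kappa}(dx)\propto e^{-\kappa|x-\xi|^2/2}\nu(dx).$$

The function $u$ is nonnegative and nonincreasing in $\kappa$, and grows at most quadratically in $\xi$. Its gradient in $\xi$ is $\xi$ minus the mean of $\nu^{\xi,\kappa}$, and its Hessian is $I-\kappa\operatorname{Cov}(\nu^{\xi,\kappa})\preceq I$. Since $\int e^{\kappa|x-\xi|^2/2}d\nu^{\xi,\kappa}=e^{\kappa u}$, Jensen's inequality gives

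$$|\nabla u|^2+V(\nu^{\xi,\kappa})=\int|x-\xi|^2d\nu^{\xi,\kappa}\le2u. \tag{2}$$

Set $\kappa_k=1+t_k$, $\xi_k=Y_k/\kappa_k$ and $u_k=u(\xi_k,\kappa_k)$. Then $\mu_k=\nu^{\xi_k,\kappa_k}$ and $u_0\le d$. Recursion (1) reads $\xi_{k+1}=\bar\xi_k+\zeta_{k+1}$, where

$$\bar\xi_k=\xi_k+\theta_k(M_k-\xi_k),\qquad \theta_k=\frac{\Delta_{k+1}}{\kappa_{k+1}}\le1,\qquad \zeta_k=\frac{\sqrt{\Delta_k}}{\kappa_k}Z_k .$$

Note that $\sum_k\Delta_k/\kappa_k^2\le1$. The Hessian bound and monotonicity in $\kappa$ give

$$u(\bar\xi_k,\kappa_k)\le u_k-\tfrac12\theta_k|M_k-\xi_k|^2,$$

$$u_{k+1}\le u(\bar\xi_k,\kappa_k)+\nabla u(\bar\xi_k,\kappa_k)\cdot\zeta_{k+1}+\tfrac12|\zeta_{k+1}|^2 .$$

Summing and taking expectations,

$$\mathbb Eu_k+\frac12\sum_{j<k}\theta_j\,\mathbb E|M_j-\xi_j|^2\le\frac{3d}2. \tag{3}$$

By (2) and (3), the martingale $\sum_j\nabla u(\bar\xi_j,\kappa_j)\cdot\zeta_{j+1}$ has variance at most $3d$. Also $\|\frac12\sum_j|\zeta_j|^2\|_2\le\frac12\sqrt{d^2+2d}\le d$. Hence $\|u_k\|_2\le4d$, and (2) yields

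$$\mathbb E|M_k-\xi_k|^2\le3d,\qquad \|V_k\|_2\le8d. \tag{4}$$

**Displacement.** Let $\Delta_*=9/\eta^2$ and $T=(C_0d/\eta)^5$, where the absolute constant $C_0$ is large enough that $T\ge4\Delta_*$ and will be increased below. Let $k_*$ be the first index with $\kappa_{k_*}\ge T$, or $n$ if there is none.

Since $\theta_j\le\min\{1,\log(\kappa_{j+1}/\kappa_j)\}$, we have $\sum_{j<k_*}\theta_j\le1+\log T$. By Cauchy–Schwarz and (3), for $k\le k_*$,

$$\|\xi_k\|_2\le\sqrt{3d(1+\log T)}+\sqrt d .$$

With (4), this gives

$$\mathbb E|\xi_k|^2+\mathbb E|M_k|^2\le Cd\log T\qquad(k\le k_*). \tag{5}$$

If $k_*=n$, choose $k=n$. Otherwise $\kappa_{k_*}\ge T$, and it remains to find $k\le k_*$ with $\mathbb EV_k\le\eta d$.

**Case 1: $\Delta_k\ge\Delta_*$ for some $k\le k_*$.** Integrate by parts in $Z_k$, which is justified by the growth bound (2). Using (4),

$$\sqrt{\Delta_k}\;\mathbb EV_k=\mathbb E\big[Z_k\cdot(M_k-\bar\xi_{k-1})\big]\le\sqrt d\,(\sqrt{3d}+\sqrt d)\le3d .$$

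Thus $\mathbb EV_k\le\eta d$.

**Case 2: $\Delta_k<\Delta_*$ for all $k\le k_*$.** Let $h$ denote differential entropy. For $k\ge1$, the entropy $h(Y_k)$ is finite, since $Y_k$ has a bounded density and finite variance.

The map $v\mapsto v+\Delta_{k+1}M(v,t_k)$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Its Jacobian determinant at $Y_k$ is $\det(I+\Delta_{k+1}\operatorname{Cov}\mu_k)\ge1+\Delta_{k+1}V_k$. Adding independent noise does not decrease entropy, so

$$h(Y_{k+1})\ge h(Y_k)+\mathbb E\log(1+\Delta_{k+1}V_k). \tag{6}$$

The entropy power inequality states that $e^{2h(U+U')/d}\ge e^{2h(U)/d}+e^{2h(U')/d}$ for independent $U,U'$. Applied at each step, it gives $e^{2h(Y_k)/d}\ge2\pi e\,t_k$.

Let $k_1$ be the first index with $t_{k_1}\ge1$. Then $h(Y_{k_1})\ge\frac d2\log(2\pi e)$, and $t_{k_*}-t_{k_1}\ge T-2-\Delta_*\ge T/2$. Since $\kappa_{k_*}\le2T$, the Gaussian maximum-entropy bound and (5) give $h(Y_{k_*})-h(Y_{k_1})\le Cd\log T$.

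By concavity, $\log(1+\Delta V)\ge(\Delta/\Delta_*)\log(1+\Delta_*V)$ for $\Delta\le\Delta_*$. Summing (6), we find an index $k_1\le k<k_*$ with

$$\mathbb E\log(1+\Delta_*V_k)\le\frac{C\Delta_*d\log T}{T}=:p_* .$$

Since $\log(1+\Delta_*\eta d/2)\ge1$, Markov's inequality gives $\mathbb P(V_k>\eta d/2)\le p_*$. By (4),

$$\mathbb EV_k\le\eta d/2+8d\sqrt{p_*}\le\eta d$$

once $C_0$ is large. ∎

### A.2 Proof of Lemma 3.2

We compare three laws for $(Y_1,\dots,Y_n)$:

* $Q$, the oracle chain;
* $P$, the exact process $Y_k=t_kX+W_{t_k}$;
* $P_0$, pure noise $Y_k=W_{t_k}$.

On $\mathcal F_k$ we have $dP/dP_0=L_k$ and $dQ/dP_0=\mathcal E_k$, where

$$\log\mathcal E_k=\sum_{j<k}\Big(M_j\cdot(Y_{j+1}-Y_j)-\tfrac12\Delta_{j+1}|M_j|^2\Big).$$

Put $N_k=L_k/\mathcal E_k$, the density of $P$ with respect to $Q$ on $\mathcal F_k$. With $Z_{k+1}$ defined by (1), Jensen's inequality gives

$$\frac{N_{k+1}}{N_k}=\int e^{\sqrt{\Delta_{k+1}}\,Z_{k+1}\cdot(x-M_k)-\Delta_{k+1}|x-M_k|^2/2}\,d\mu_k\ \ge\ e^{-\Delta_{k+1}V_k/2}. \tag{7}$$

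**Step 1: the stopping rule.** Let $\omega$ be the first $k\ge0$ at which one of the following holds:

* (a) $k=n$;
* (b) $t_k\ge1$ or $N_k\le1/4$;
* (c) $\Delta_{k+1}V_k>1$.

Let $\mathcal A,\mathcal B,\mathcal C$ be the events that the first applicable condition at time $\omega$ is (a), (b), (c), respectively. By (7), $N_\omega\ge e^{-1/2}/4>1/7$. Hence

$$Q\le7P\ \text{ on }\mathcal F_\omega,\qquad \mathbb E_Q\big[|M_\omega|^2+V_\omega\big]\le7\,\mathbb E_P|X|^2=7. \tag{8}$$

**Step 2: event $\mathcal B$ rarely occurs early.** Fix $t\le1/2$. Let

$$O=\Big\{x:|x|^2>\frac{\log(1/t)}{2t}\Big\},\qquad p=\mu(O).$$

We claim that

$$P(\mathcal B,\ t_\omega\le t)\le Q(\mathcal B,\ t_\omega\le t)\le C(p+t^{3/2}). \tag{9}$$

On this event $N_\omega\le1/4$, which proves the first inequality. Also $L_\omega\ge e^{-1/4}$ there, so $\log\mathcal E_\omega\ge1$.

Let $w_k=\mu_k(O)$, a $P$-martingale with mean $p$. Let $\omega'$ be the minimum of $\omega$, the first $k$ with $w_k>1/2$, and the last $k$ with $t_k\le t$. We will bound

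$$\Gamma=\sum_{k<\omega'}\Delta_{k+1}|M_k|^2 .$$

For $k<\omega'$, let $M_k'$ be the mean of $\mu_k$ conditioned on $O^c$.

First, under $P$ and given $\mathcal F_k$, the covariance of $w_{k+1}$ with $Y_{k+1}-Y_k$ is

$$\Delta_{k+1}\operatorname{Cov}_{\mu_k}(\mathbf 1_O,x)=\Delta_{k+1}(1-w_k)(M_k-M_k').$$

For $k<\omega$, the covariance matrix of this increment is $\Delta_{k+1}I+\Delta_{k+1}^2\operatorname{Cov}\mu_k\preceq2\Delta_{k+1}I$. Cauchy–Schwarz therefore gives, for $k<\omega'$,

$$\Delta_{k+1}|M_k-M_k'|^2\le8\operatorname{Var}_P(w_{k+1}\mid\mathcal F_k).$$

The expected sum of the right sides is at most $8\,\mathbb E_Pw_n^2\le8p$.

Second, let $g_k=\int_{O^c}x\,e^{x\cdot Y_k-t_k|x|^2/2}d\mu$, so that $M_k'=g_k/((1-w_k)L_k)$. For $t_k\le t$ we have $L_k\ge e^{-1/4}$, and so

$$\mathbb E_P\big[|M_k'|^2\mathbf 1_{w_k\le1/2}\big]\le6\,\mathbb E_{P_0}|g_k|^2=6\iint_{O^c\times O^c}(x\cdot x')\,e^{t_kx\cdot x'}d\mu\,d\mu\le6(p+\sqrt t).$$

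The last step uses the inequality $ze^{t_kz}\le z+tz^2e^{t|z|}$ together with

$$\Big|\int_{O^c}x\,d\mu\Big|^2=\Big|\int_Ox\,d\mu\Big|^2\le p,\qquad \iint(x\cdot x')^2d\mu\,d\mu\le1,\qquad e^{t|x\cdot x'|}\le t^{-1/2}\ \text{ on }O^c\times O^c .$$

Combining the two estimates with (8), we get $\mathbb E_Q\Gamma\le C(p+t^{3/2})$.

Under $Q$, the variable $\log\mathcal E_{\omega'}$ equals $\Gamma/2$ plus a stopped martingale of variance $\mathbb E_Q\Gamma$. Thus $Q(\log\mathcal E_{\omega'}\ge1)\le5\,\mathbb E_Q\Gamma$. On $\{t_\omega\le t\}$, either $\omega'=\omega$, or $w_k>1/2$ for some $k\le\omega$. By (8) and the maximal inequality, the latter has $Q$-probability at most $14p$. This proves (9).

**Step 3: a moment bound on $\mathcal B$.** On $\mathcal B$ we have $\omega\ge1$. We claim that

$$\mathbb E_Q\Big[\Big(\frac{|Y_\omega|^2}{t_\omega^2}+\frac d{t_\omega}\Big)\mathbf 1_{\mathcal B}\Big]\le Cd. \tag{10}$$

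By (8) we may work under $P$. There $Y_\omega/t_\omega=X+W_{t_\omega}/t_\omega$ and $\mathbb E|X|^2=1$, so it suffices to bound $|W_{t_\omega}|^2/t_\omega^2+d/t_\omega$.

The event $t_\omega>1/2$ contributes at most $Cd$, since $\mathbb E\sup_{t\ge1/2}|W_t|^2/t^2\le8d$ by time inversion and Doob's inequality.

Now let $t=2^{-i}$ with $i\ge1$, and put $G=\sup_{r\le t}|W_r|^2/t$. The maximal inequality for $\exp(|W_r|^2/4t)$ gives $P(G>v)\le2^{d/2}e^{-v/4}$. Hence $\mathbb E(G-2d-8i)_+\le4t^2$. The event $t_\omega\in(t/2,t]$ therefore contributes at most

$$\frac4t\Big[(3d+8i)\,P(\mathcal B,\ t_\omega\le t)+4t^2\Big].$$

By (9), the sum over $i$ is at most

$$Cd\Big(1+\sum_{i\ge1}i2^i\,\mu\big(|x|^2>i2^{i-1}\log2\big)\Big)\le Cd,$$

because $\sum_{i:\,i2^i<z}i2^i\le2z$ and $\int|x|^2d\mu=1$. This proves (10).

**Step 4: the anchors.** Let $\mathcal S=\mathcal B\cup\mathcal C$. On $\mathcal A$, take $\tau=n$ and use (8).

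On $\mathcal B$, take $\tau=\omega$, $\kappa=t_\omega$ and $\xi=Y_\omega/t_\omega$. Then

$$\int e^{\kappa|x-\xi|^2/2}d\mu_\omega=\frac{e^{\kappa|\xi|^2/2}}{L_\omega},$$

so $D\le d/t_\omega+(|\xi|^2+1)/2$. Now apply (10).

On $\mathcal C$, take $\tau=\omega+1$, $\kappa=\Delta_\tau$ and $\xi=M_\omega+Z_\tau/\sqrt\kappa$. Then $\mu_\tau\propto e^{-\kappa|x-\xi|^2/2}\mu_\omega$, and Jensen's inequality gives

$$D\le\frac d\kappa+\frac12\int|x-\xi|^2d\mu_\omega=\frac d\kappa+\frac12\Big(V_\omega+\frac{|Z_\tau|^2}\kappa\Big).$$

Since $1/\kappa<V_\omega$ on $\mathcal C$, we have $\mathbb E[|\xi|^2+D\mid\mathcal F_\omega]\le Cd\,(|M_\omega|^2+V_\omega)$ there. Now apply (8). ∎

### A.3 Proof of Theorem 3.3

We prove by induction on $n$, for all $\mu$ at once, that $\mathbb E|M_n-M_0|^2\le\Lambda_*V(\mu)$, where $\Lambda_*$ is specified below. The cases $n=0$ and $V(\mu)=0$ are trivial. Otherwise, normalize $\bar x=0$ and $V(\mu)=1$.

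Apply Lemma 3.2. On $\mathcal S$, apply Lemma 3.1 to $\mu_\tau$ and the remaining grid, choosing the first index that satisfies its conclusion. This gives a stopping time $1\le\tau'\le n$ with

$$\mathbb E|M_{\tau'}|^2\le Cd\log(ed/\eta),\qquad \mathbb E\big[V_{\tau'}\mathbf 1_{\tau'<n}\big]\le C_1\eta d,$$

where $C_1\ge1$ is absolute. Take $\eta=1/(4C_1d)$. The two bounds become $C_2d\log(ed)$ and $1/4$, for an absolute constant $C_2$.

Fewer than $n$ steps remain after $\tau'$. By the restart property and the induction hypothesis,

$$\|M_n\|_2\le\sqrt{C_2d\log(ed)}+\tfrac12\sqrt{\Lambda_*}.$$

The induction closes with $\Lambda_*=4C_2d\log(ed)$. ∎

## Appendix B. Lower bounds for a fixed schedule

In this appendix the grid is fixed, $d\to\infty$, and $b=\log d$. "With high probability" means with probability tending to one.

### B.1 Abandoning the dominant components

Let $\nu=\nu_d$ be a law on $\mathbb R^{d-1}$ whose mean tends to zero in norm and whose second moment is $o(d)$. Put

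$$\mu=\frac{1-1/d}2\,(\delta_{be_1}+\delta_{-be_1})+\frac1d\,\delta_0\otimes\nu .$$

Then $|\bar x|\to0$ and $V(\mu)\sim b^2$. A superscript $\nu$ refers to the oracle chain for $\nu$.

**Lemma B.1.** *Let $\eta>0$ be fixed and let $\Lambda_d$ be bounded away from zero. Suppose that, with high probability,*

$$\log L_k^\nu\ge-(1-\eta)\frac{t_kb^2}2\quad(1\le k\le n),\qquad |M_n^\nu|^2\ge\Lambda_db^2 .$$

*Then the chain for $\mu$ has $\Lambda\ge(1-o(1))\Lambda_d$.*

*Proof.* Run the chain for $\delta_0\otimes\nu$, and evaluate the denoiser of $\mu$ along it. The first coordinate of this chain is a scalar Brownian motion $W_{t_k}$. The two atoms therefore have likelihood at most $\exp(b|W_{t_k}|-t_kb^2/2)$. With high probability, their posterior weight at every $k\ge1$ is at most $d\,e^{-\eta t_1b^2/4}$, which decays faster than any power of $d$.

By Theorem 3.3 and Markov's inequality, $\max_k|M_k^\nu|\le d^2$ with high probability. So the two denoisers differ by $o(1)$ in probability at every $k\ge1$. They also differ by $o(1)$ at $k=0$, since both means tend to zero.

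The likelihood ratio of the two chains is $\exp\sum_k(\sqrt{\Delta_{k+1}}\,\varepsilon_k\cdot Z_{k+1}-\Delta_{k+1}|\varepsilon_k|^2/2)$, where $\varepsilon_k$ is the difference of the denoisers. It tends to one in probability and has mean one. Hence the total variation distance between the chains tends to zero. The output for $\mu$ thus has squared norm at least $(1-o(1))\Lambda_db^2$ with high probability. ∎

### B.2 Proof of Theorem 4.1(1)

For the scalar prior $(1-\epsilon)\delta_0+\epsilon\delta_a$ with $a>0$, the likelihood and the posterior probability of $a$ are

$$f(v,t)=1-\epsilon+\epsilon e^{av-a^2t/2},\qquad \varphi(v,t)=1-\frac{1-\epsilon}{f(v,t)}. \tag{11}$$

Both increase in $v$. For $\epsilon\le1/2$ we have $\log f\ge-2\epsilon$.

Let $\nu$ be the product of $d-1$ copies of this prior, with

$$(d-1)\epsilon=\frac{t_1b^2}8,\qquad \lambda=\log(1/\epsilon)\sim\log d,\qquad a^2t_n=2\lambda .$$

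The moment conditions of Section B.1 hold, and $\log L_k^\nu\ge-t_1b^2/4$ surely.

The drift is nonnegative in each coordinate. So each coordinate of $Y_n$ is at least its accumulated noise $W_{t_n}$. If $aW_{t_n}\ge2\lambda$, then $\varphi\ge1/2$ in that coordinate. These events are independent across coordinates, and by the Gaussian tail estimate each has probability at least $c\epsilon/\sqrt\lambda$. With high probability at least $ct_1b^2/\sqrt\lambda$ of them occur, and then

$$|M_n^\nu|^2\ge c\,\frac{t_1b^2}{\sqrt\lambda}\,a^2\ge c\,\frac{t_1}{t_n}\sqrt\lambda\,b^2 .$$

Lemma B.1 and smoothing complete the proof. ∎

### B.3 Proof of Theorem 4.1(2) and Corollary 4.2

Fix $0<\alpha<2/\phi$. Let $\nu=\mathcal N(0,\beta I_{d-1})$ with $(d-1)\beta^2=\alpha b^2$. Its second moment is $O(\sqrt d\log d)$, and its denoiser is $\beta v/(1+t\beta)$.

The coordinates of $Y_k$ are independent centered Gaussians. Their common variance $q_k$ obeys

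$$q_{k+1}=\Big(1+\frac{\Delta_{k+1}\beta}{1+t_k\beta}\Big)^2q_k+\Delta_{k+1},\qquad q_0=0 .$$

Since $2\sum_{j\le k}\Delta_jt_{j-1}=t_k^2-\sum_{j\le k}\Delta_j^2$, this gives

$$q_k=t_k+\beta\Big(t_k^2-\sum_{j\le k}\Delta_j^2\Big)+O(\beta^2).$$

The log-likelihood is

$$\log L_k^\nu=\frac{\beta|Y_k|^2}{2(1+t_k\beta)}-\frac{d-1}2\log(1+t_k\beta).$$

Write $F_k=2\sum_{j\le k}\Delta_j^2-t_k^2$. Expanding in $\beta$, the mean of $\log L_k^\nu$ is $-\alpha b^2F_k/4+O(d\beta^3)$, where $d\beta^3\to0$. Its variance is $O(b^2)$. Since $\alpha F_k/4\le\alpha\phi t_k/4<t_k/2$, the first hypothesis of Lemma B.1 holds.

By the law of large numbers, $|M_n^\nu|^2/b^2\to\alpha t_n$ in probability. Apply Lemma B.1, take $\alpha$ close to $2/\phi$, and smooth.

For the claims on $\phi$, note that $F_1=t_1^2$ and $F_k\le t_k^2$. Moreover $F_{k+1}-F_k=\Delta_{k+1}(\Delta_{k+1}-2t_k)$, which is nonpositive when $t_{k+1}\le3t_k$.

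For the default schedule, $t_k=k/(2(S-k))$. Hence $t_n/t_1=(S-1)^2$, and for $S\ge4$,

$$\frac{t_{k+1}}{t_k}=1+\frac S{k(S-k-1)}\le3 .\qquad ∎$$

## Appendix C. Proof of Theorem 5.1

Let $\ell=\lfloor d/\log d\rfloor$ and $B=2^{12}$. All estimates are for large $d$, uniformly over the blocks defined below.

### C.1 The mixture

Define

$$\epsilon_0=\frac{(\log\ell)^2}\ell,\qquad \epsilon_{j+1}=\epsilon_j^{2/3},\qquad \lambda_j=\log(1/\epsilon_j),\qquad T_i=B^i .$$

Let $K$ be the last index with $\epsilon_K\le1/\log\ell$. Then

$$K=O(\log\log\ell),\qquad \epsilon_K>(\log\ell)^{-3/2},\qquad T_{2K+1}\le(\log\ell)^C .$$

Take $2K+2$ blocks of $\ell$ coordinates each, numbered from $0$, and set all remaining coordinates to zero. Block $2j$ is the signal of level $j$, and block $2j+1$ is its fuse. Both have sparsity $\epsilon_j$, and for $i\in\{2j,2j+1\}$ the amplitude $a_i>0$ is given by

$$a_i^2T_i=\lambda_j/16 .$$

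At level $j$ the active blocks are

$$\mathcal I_j=\{0,2,\dots,2j\}\cup\{2j+1\}.$$

The coordinates of an active block are independent. Each equals the block's amplitude with probability equal to its sparsity, and is zero otherwise. Inactive blocks are zero.

The measure $\mu$ mixes the levels with weights $\pi_j=\ell^{-2}$ for $1\le j\le K$, and $\pi_0=1-K\ell^{-2}$. It has finite support, and

$$\sup_{x\in\operatorname{supp}\mu}|x|^2\le\ell\log\ell,\qquad |\bar x|^2+V(\mu)=\int|x|^2d\mu\le(\log\ell)^3. \tag{12}$$

Let $f_i,\varphi_i$ be the functions (11) for block $i$. At a state $(Y_t,t)$, put

$$\mathcal L_i(t)=\sum_{l\in\text{block }i}\log f_i(Y_{l,t},t).$$

The posterior weights of the levels are

$$\gamma_j(t)\propto\pi_j\exp\sum_{i\in\mathcal I_j}\mathcal L_i(t).$$

The posterior mean of coordinate $l$ in block $i$ is

$$a_i\,\varphi_i(Y_{l,t},t)\sum_{j:\,i\in\mathcal I_j}\gamma_j(t). \tag{13}$$

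When discussing a single block, we drop the indices and write $a,T,\epsilon,\lambda,f,\varphi$.

### C.2 The schedule and an idealized chain

The grid has one long step from $0$ to $T_0$, and one long step from $T_{2j+1}$ to $T_{2j+2}$ for each $j<K$. Each segment $[T_{2j},T_{2j+1}]$, $0\le j\le K$, is divided into equal steps of length just under $\Delta_*=1/(\ell\log^2\ell)$. The grid ends at $T_{2K+1}$, so $S\le d(\log d)^C$.

The *idealized chain* takes the same long steps but runs the exact process on each segment. On one segment, Girsanov's theorem bounds its relative entropy with respect to the oracle chain by

$$\frac12\int\mathbb E\big|M(Y_t,t)-M(Y_{\underline t},\underline t)\big|^2dt\le\frac{\Delta_*}2\,\ell\log\ell,$$

where $\underline t$ is the preceding grid point. Here we used the martingale property and (12). By the chain rule and Pinsker's inequality, the two chains are within $o(1)$ in total variation on the grid.

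We realize the idealized chain as $Y_t=W_t+\int_0^tF_r\,dr$, with $W$ a Brownian motion. On a long step, $F$ is the posterior mean at the left endpoint. On segment $j$, $F$ is a single posterior draw, made at time $T_{2j}$ as follows. First draw a level $J_j$ with probabilities $\gamma_\cdot(T_{2j})$. Then set coordinate $l$ of each active block $i$ to

$$a_i\,\mathbf 1\{U_{j,l}\le\varphi_i(Y_{l,T_{2j}},T_{2j})\}.$$

The $U_{j,l}$ are independent uniform variables, independent of $W$. In block $i$ the drift always lies in $[0,a_i]$, so

$$W_{l,t}\le Y_{l,t}\le W_{l,t}+a_it. \tag{14}$$

### C.3 A good event for the noise

Call a coordinate *noisy* if $aW_T>\lambda/2$. Since $aW_T$ has variance $\lambda/16$, this has probability at most $\epsilon^2$. For a coordinate that is not noisy,

$$f(W_T+aT,T)\le1+\epsilon^{15/32},\qquad \varphi(W_T+aT,T)\le2\epsilon^{15/32}. \tag{15}$$

We also record that $a^2BT=256\lambda$. For each $t\ge BT$, the events $W_t<-at/8$ and $W_t>at/8$ therefore have probability at most $e^{-a^2t/128}\le\epsilon^2$ each.

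Let $G$ be the event that the following three properties hold.

**(G1) New blocks cost little.** For $1\le j\le K$ and $i\in\{2j,2j+1\}$,

$$\sum_{l\in\text{block }i}\log f_i(W_{l,T_{2j}},T_{2j})\ge-\frac{\ell\epsilon_{j-1}}{16}.$$

For $t\le T$, the variable $f=f(W_t,t)$ has mean one and variance at most $\epsilon^2e^{a^2T}=\epsilon^{31/16}$. Since $1/f=2-f+(f-1)^2/f$ and $f\ge1/2$, we have $\mathbb E[1/f]\le1+2\epsilon^{31/16}$. Apply Markov's inequality to the product of the $1/f$ over the block. As $\epsilon_j^{31/16}=\epsilon_{j-1}^{31/24}$, the failure probability is at most

$$\exp\big(2\ell\epsilon_{j-1}^{31/24}-\ell\epsilon_{j-1}/16\big)\le e^{-c\ell\epsilon_0}.$$

**(G2) Each signal block has at least $\ell\epsilon/2$ marked coordinates.** A coordinate $l$ of block $2j$ is *marked* if

$$U_{j,l}\le\varphi(W_{l,T},T)\qquad\text{and}\qquad W_{l,t}\ge-at/8\ \text{ for } t\in\{BT,B^2T\}.$$

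A Gaussian shift and (15) give

$$\mathbb E\varphi(W_T,T)=\epsilon\,\mathbb E\frac1{f(W_T+aT,T)}\ge(1-o(1))\epsilon .$$

So coordinates are marked independently, each with probability at least $(1-o(1))\epsilon$. By Chernoff's bound, the failure probability is at most $e^{-c\ell\epsilon_0}$.

**(G3) Each fuse block is quiet.** With $\chi_l=\sup_{t\ge BT}(aW_{l,t}-a^2t/4)$,

$$\sum_l\Big[\log(1+e^{\chi_l})+256\lambda\,\mathbf 1\{l\text{ noisy}\}\Big]\le\frac{\ell\epsilon}2 .$$

If $\chi_l>v$, then the martingale $\exp(aW_{l,t}/4-a^2t/32)$ exceeds $e^{v/4+8\lambda}$ at some time. Thus $\mathbb P(\chi_l>v)\le\epsilon^8e^{-v/4}$ for all real $v$, and

$$\mathbb E\log(1+e^{\chi_l})=\int_{\mathbb R}\frac{e^v}{1+e^v}\,\mathbb P(\chi_l>v)\,dv\le6\epsilon^8 .$$

By Markov's inequality, the failure probability is at most $C\lambda\epsilon\le C(\log\ell)^{-1/2}$.

A union bound over the $O(\log\log\ell)$ blocks gives $\mathbb P(G)=1-o(1)$.

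### C.4 The chain climbs every level

For $0\le j\le K$, define

$$A_j=\Big\{\sum_{h<j}\gamma_h(T_{2j})\le\frac1\ell\Big\},\qquad E_j=\Big\{J_j\ge j,\ \ \sum_{h<j}\gamma_h(T_{2j+1})\le\frac18\Big\}.$$

The event $A_0$ always holds. The level weights are martingales on an exact segment, so Markov's inequality gives $\mathbb P(A_j\setminus E_j)\le9/\ell$. We now prove the deterministic inclusion

$$G\cap E_0\cap\dots\cap E_j\subset A_{j+1}\qquad(j<K). \tag{16}$$

It implies that $G\cap E_0\cap\dots\cap E_K$ has probability $1-o(1)$. Assume the event on the left of (16).

**The signal of level $j$ gains likelihood.** Consider a marked coordinate of block $2j$. Since $J_j\ge j$, this block is active in the draw for segment $j$. By (14) and the monotonicity of $\varphi$, the drift of the coordinate on $[T,BT]$ equals $a$. At $t=BT$ we therefore have

$$Y_t\ge-at/8+a(t-T)\ge\tfrac34at,\qquad aY_t-a^2t/2\ge64\lambda .$$

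Hence $\varphi(Y_t,t)\ge1-\epsilon^{63}$. By (13) and $E_j$,

$$\text{the posterior mean of each marked coordinate of block }2j\text{ at time }T_{2j+1}\text{ is at least }0.8\,a_{2j}. \tag{17}$$

This conclusion used only $E_j$, and so it also holds for $j=K$.

After the long step, at $t=B^2T$, we get $Y_t\ge-at/8+0.8a(t-BT)\ge\frac58at$. So $\log f\ge-\lambda+a^2t/8\ge\lambda$ on each marked coordinate. Every other coordinate contributes at least $-2\epsilon$. Since $\lambda\ge8$, (G2) gives

$$\mathcal L_{2j}(T_{2j+2})\ge2\ell\epsilon_j. \tag{18}$$

**The fuses of levels $h\le j$ lose likelihood.** Consider a coordinate of block $2h+1$, with $T=T_{2h+1}$, and let $t=T_{2j+2}\ge BT$. We bound its drift on each part of $[0,t]$.

* On $[0,T]$ the drift is at most $a$.
* On $[T,BT]$ it is at most $a/8$ unless the coordinate is noisy, by (13)–(15).
* On each later segment it is zero, since the drawn level exceeds $h$.
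* On each later long step it is at most $a/8$, since $\gamma_h\le1/8$ at the left endpoint.

Thus $Y_t\le W_t+at/4+aBT\,\mathbf 1\{\text{noisy}\}$. It follows that

$$\log f(Y_t,t)\le\log(1-\epsilon)+\log\big(1+e^{aY_t-a^2t/2}\big)\le-\epsilon+\log(1+e^{\chi})+256\lambda\,\mathbf 1\{\text{noisy}\}.$$

By (G3),

$$\mathcal L_{2h+1}(T_{2j+2})\le-\ell\epsilon_h/2. \tag{19}$$

**Level $j+1$ overtakes all earlier levels.** Evaluate everything at time $T_{2j+2}$. For $h\le j$,

$$\log\frac{\gamma_{j+1}}{\gamma_h}\ge-2\log\ell+(\mathcal L_{2j+2}+\mathcal L_{2j+3})+\sum_{g=h+1}^{j}\mathcal L_{2g}-\mathcal L_{2h+1}.$$

By (G1) and (14), the term in parentheses is at least $-\ell\epsilon_j/8$.

If $h=j$, the sum is empty, and (19) contributes at least $\ell\epsilon_j/2$. If $h<j$, then (18) contributes $2\ell\epsilon_j$ and the fuse term is nonnegative. The other terms of the sum total at least $-2\ell\sum_{g<j}\epsilon_g$, and $\sum_{g<j}\epsilon_g\le K\epsilon_j^{3/2}=o(\epsilon_j)$.

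In both cases,

$$\log\frac{\gamma_{j+1}}{\gamma_h}\ge\frac{\ell\epsilon_j}4-2\log\ell\ge2\log\ell .$$

Therefore $\sum_{h\le j}\gamma_h\le K\ell^{-2}\le1/\ell$, which proves (16).

### C.5 Bias and variance of the output

Consider block $2K$ at the final time $BT=T_{2K+1}$. The idealized chain has the following two properties.

First, by (17) and (G2), with probability $1-o(1)$ at least $\ell\epsilon/2$ coordinates of the block satisfy $\hat x_l\ge0.8a$.

Second, any fixed coordinate $l$ of the block satisfies $\hat x_l\le0.1a$ with probability $1-o(1)$. Indeed, with that probability it is not noisy, $U_{K,l}>2\epsilon^{15/32}$, and $W_{l,BT}\le aBT/8$. By (14) and (15), its drift on the last segment is then zero. Hence $Y_{l,BT}\le aBT/4$, and $\hat x_l\le a\varphi\le2\epsilon a$.

Both properties pass to the oracle chain by Section C.2. The law of that chain is invariant under permutations within the block. So for each coordinate $l$ of the block,

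$$\mathbb P(\hat x_l\ge0.8a)\ge\frac\epsilon4,\qquad \mathbb P(\hat x_l\le0.1a)\ge\frac12 .$$

Since $\hat x_l\ge0$, these bounds give

$$\mathbb E\hat x_l\ge\frac{\epsilon a}5,\qquad \operatorname{Var}(\hat x_l)\ge\frac\epsilon4\cdot\frac12\,(0.7a)^2\ge\frac{\epsilon a^2}{20}.$$

Here $\epsilon=\epsilon_K\ge(\log\ell)^{-3/2}$ and $a^2=\lambda_K/(16T_{2K})\ge(\log\ell)^{-C}$. Summing over the block shows that $|\mathbb E\hat x|^2$ and $\operatorname{tr}\operatorname{Cov}(\hat x)$ are both at least $\ell(\log\ell)^{-C}$.

By (12), $|\bar x|^2$ and $V(\mu)$ are at most $(\log\ell)^3$. This proves the stated inequality for the finitely supported measure $\mu$. Convolving $\mu$ with $\mathcal N(0,\sigma^2I)$ for a sufficiently small $\sigma>0$ gives a MoG with a shared isotropic covariance. By the smoothing fact of Section 2.2, the inequality persists after increasing $C$. ∎
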